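# Optimal $\ell_1/\mathcal H_2$ control without duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Salapaka, Dahleh, and Voulgaris on minimizing the $\ell_1$ norm of a closed loop subject to a bound on its $\mathcal H_2$ norm. The setting is theirs: discrete time, a single-input single-output (SISO) closed loop, real simple interpolation points in the open unit disc and none on the circle, and a constraint level strictly above the $\mathcal H_2$ optimum. The theorem states that an optimal solution exists and that every optimal solution is a finite impulse response (FIR) sequence whose length is bounded a priori. We deduce both assertions from one inequality, obtained by applying the triangle inequality to an explicit competitor. No multipliers or weak topologies are used, and the length bound is never larger than the original one. Uniqueness and continuity in the region where the constraint is active follow from a second short argument, which also gives a modulus of continuity.

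**Key words.** robust control, $\ell_1$ optimization, finite impulse response, discrete time

**AMS subject classifications.** 49N05, 49N35, 93C55

## 1. Notation

All sequences are real and indexed by $k=0,1,2,\dots$.

| Symbol | Meaning |
|---|---|
| $\lvert c\rvert_1,\ \lvert c\rvert_\infty$ | The sum norm and the maximum norm of a finite vector $c$. |
| $\ell_1,\ \lVert x\rVert_1$ | The absolutely summable sequences, with norm $\sum_k\lvert x(k)\rvert$. |
| $\langle x,y\rangle,\ \lVert x\rVert_2$ | The inner product $\sum_k x(k)y(k)$ and its norm. |
| $\hat x(\lambda)$ | The series $\sum_k x(k)\lambda^k$, whose $\mathcal H_2$ norm is $\lVert x\rVert_2$. |
| $x*y$ | Convolution. |

A sequence has *length at most $N$* if it vanishes for all $k\ge N$. Recall that $\|x\|_2\le\|x\|_1$.

## 2. Introduction

Consider a finite-dimensional, linear, time-invariant plant in feedback with a stabilizing controller, and let $\phi$ be the impulse response from a scalar disturbance to a scalar regulated output. The norm $\|\phi\|_1$ is the peak-to-peak gain, and $\|\phi\|_2^2$ is the output variance under unit white noise. The $\ell_1/\mathcal H_2$ problem is to minimize the first quantity while the second stays below a given level.

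The problem without the variance constraint is reduced to linear programming in [4]. In [9] the roles of the two norms are reversed, and a finite-dimensional reduction is obtained without an a priori dimension. In [8] Lagrange duality gives such a dimension for a weighted sum of norms. The $\ell_1/\mathcal H_2$ problem itself was solved by Salapaka, Dahleh, and Voulgaris [7]. Under the assumptions recalled in section 4, they showed that optimal solutions exist, are FIR, and obey a computable length bound [7, Theorems 5.2, 5.5, and 5.9].

Their proof obtains existence from the Banach–Alaoglu theorem. It then establishes an infinite-dimensional Lagrange duality theorem and a sensitivity estimate, minimizes the Lagrangian coordinate by coordinate, and bounds the two multipliers in turn. Related finite-support results also use dual variables. In [2] a dual certificate is used for $\ell_1$ minimization under finitely many linear equations. In [5] costates give a horizon bound for sparse control with bounded inputs. Neither of these two problems has a quadratic constraint.

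In this paper the theorem of [7] is proved directly. We delete the tail of a feasible sequence, restore the interpolation conditions with a short correction, and restore the $\mathcal H_2$ bound by averaging with the $\mathcal H_2$-optimal solution. Far enough out, the two repairs cost less than the deletion saves. The resulting inequality bounds the tail of every feasible sequence by its optimality gap. It gives existence, the FIR property, and the length bound together, with the Bolzano–Weierstrass theorem as the only tool from analysis.

The two repairs have precedents. The correction is the transpose of the Vandermonde estimate in [7, Lemma 5.8], which is credited there to [3]. Its geometric content, that distant columns are not extreme in the image of the $\ell_1$ ball, also appears in [2, section 5.2]. Averaging with a strictly feasible point is Robinson's device for error bounds [6]; see also [1]. The $\mathcal H_2$ optimum is already the reference point for the multiplier bound in [7, Lemma 5.6]. The contribution here is to combine the two repairs in a single competitor, so that no dual problem is needed. We know of no earlier proof of the theorem along these lines.

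Section 3 contains two facts from linear algebra, and section 4 states the problem. The main theorem is proved in section 5. Section 6 treats uniqueness and continuity, section 7 compares the bounds on an example, and section 8 concludes.

## 3. Mathematical preliminaries

Let $n\ge1$, let $z_1,\dots,z_n$ be distinct points of $(-1,1)$, and put $\rho:=\max_i|z_i|$. Define $A:\ell_1\to R^n$ by
$$A\phi:=(\hat\phi(z_1),\dots,\hat\phi(z_n))^T .$$
Fix any $L\ge n-1$. The $(L+1)\times n$ Vandermonde matrix $V=(z_i^k)$, with rows $k=0,\dots,L$, has full column rank. Choose any left inverse $W$ of $V$ and set
$$\kappa:=\max\{|Wx|_1:\ |x|_\infty\le1\}.$$
This is the constant written $\|(A_L^*)^{-l}\|_{\infty,1}$ in [7].

**Lemma 3.1.** *If $N\ge1$ and $t\in\ell_1$ vanishes for $k<N$, then some $r\in\ell_1$ satisfies $Ar=At$ and $\|r\|_1\le\kappa\rho^N\|t\|_1$.*

*Proof.* The vector $c:=At$ has $|c|_\infty\le\rho^N\|t\|_1$. Let $r$ be $W^Tc$ followed by zeros. Then $Ar=V^TW^Tc=c$. If $x$ is the vector of signs of $W^Tc$, then $\|r\|_1=(Wx)^Tc\le\kappa|c|_\infty$. ∎

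**Lemma 3.2.** *For each $b\in R^n$, the norm $\|\phi\|_2$ has a unique minimizer $\eta$ on $\{\phi\in\ell_1:A\phi=b\}$.*

*Proof.* The rows $(z_i^k)_{k\ge0}$ of $A$ are linearly independent and belong to $\ell_1$. Their Gram matrix is therefore invertible, so some linear combination $\eta$ of them satisfies $A\eta=b$. If $A\phi=b$, then $\phi-\eta$ is orthogonal to every row, and $\|\phi\|_2^2=\|\eta\|_2^2+\|\phi-\eta\|_2^2$. ∎

## 4. Problem formulation

By the Youla parametrization [3], the closed loops achieved by stabilizing controllers are the sequences $\phi=h-u*q$ with $q\in\ell_1$. Here $h,u\in\ell_1$ are fixed by the plant and have rational transforms. The following hypothesis of [7] is in force throughout.

**Assumption 1.** The function $\hat u$ does not vanish on the unit circle, and its zeros $z_1,\dots,z_n$ in the open unit disc are real and simple.

Put $b:=Ah$. It is standard [3, pp. 104–105] that $\phi\in\ell_1$ is achievable if and only if $A\phi=b$. Necessity is immediate. For sufficiency, observe that if $f\in\ell_1$ and $\hat f(z)=0$ with $|z|<1$, then $\hat f(\lambda)/(\lambda-z)$ has the absolutely summable coefficients $\sum_{j>k}f(j)z^{j-k-1}$. Thus all the factors $\lambda-z_i$ can be divided out of $\hat h-\hat\phi$. The remaining factor of $\hat u$ is rational with no zeros in the closed disc, so it is invertible in $\ell_1$. If $n=0$, then $\phi=0$ is achievable and the problem is trivial, so we take $n\ge1$.

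With $\eta$ as in Lemma 3.2, the unconstrained $\mathcal H_2$ and $\ell_1$ problems supply the constants
$$\mu_\infty:=\|\eta\|_2^2,\qquad m_1:=\|\eta\|_1,\qquad \nu_\infty:=\inf\{\|\phi\|_1:A\phi=b\}.$$
For a level $\gamma>\mu_\infty$, the $\ell_1/\mathcal H_2$ problem is
$$\nu_\gamma:=\inf_{\phi\in\Phi_\gamma}\|\phi\|_1,\qquad \Phi_\gamma:=\{\phi\in\ell_1:\ A\phi=b,\ \|\phi\|_2^2\le\gamma\}.\tag{4.1}$$
The set $\Phi_\gamma$ is closed in $\ell_1$ and contains $\eta$. In particular, $\nu_\infty\le\nu_\gamma\le m_1$.

## 5. Analysis of optimal solutions

We first prove the tail inequality and then read off the main theorem. For $\gamma>\mu_\infty$ define
$$\beta_\gamma:=1+\frac{m_1-\nu_\infty}{\sqrt\gamma-\sqrt{\mu_\infty}} .$$

### 5.1. A tail inequality

**Lemma 5.1.** *Let $\gamma>\mu_\infty$ and $N\ge1$. Every $\phi\in\Phi_\gamma$ satisfies*
$$(1-\kappa\beta_\gamma\rho^N)\sum_{k\ge N}|\phi(k)|\ \le\ \|\phi\|_1-\nu_\gamma .\tag{5.1}$$

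*Proof.* Let $t$ equal $\phi$ for $k\ge N$ and zero for $k<N$, and take $r$ from Lemma 3.1. Set
$$\theta:=\frac{\|r\|_1}{\sqrt\gamma-\sqrt{\mu_\infty}},\qquad \psi:=\frac{(\phi-t)+r+\theta\eta}{1+\theta}.$$
Then $A\psi=b$. Since $\|\phi-t\|_2\le\|\phi\|_2\le\sqrt\gamma$,
$$(1+\theta)\|\psi\|_2\le\sqrt\gamma+\|r\|_1+\theta\sqrt{\mu_\infty}=(1+\theta)\sqrt\gamma .$$
Hence $\psi\in\Phi_\gamma$, and so
$$(1+\theta)\nu_\gamma\le(1+\theta)\|\psi\|_1\le\|\phi\|_1-\|t\|_1+\|r\|_1+\theta m_1 .$$
Rearranging and using $\nu_\gamma\ge\nu_\infty$ gives
$$\|\phi\|_1-\nu_\gamma\ \ge\ \|t\|_1-\beta_\gamma\|r\|_1\ \ge\ (1-\kappa\beta_\gamma\rho^N)\|t\|_1 .\qquad ∎$$

### 5.2. Existence and the a priori length bound

Let $N_\gamma$ be the least positive integer $N$ with $\kappa\beta_\gamma\rho^N<1$. It exists because $\rho<1$. It is nonincreasing in $\gamma$ because $\beta_\gamma$ is.

**Theorem 5.2.** *Under Assumption 1, for every $\gamma>\mu_\infty$ the infimum in (4.1) is attained, and every optimal solution has length at most $N_\gamma$.*

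*Proof.* Take $N=N_\gamma$, so that the factor on the left of (5.1) is positive. Along a minimizing sequence the right side tends to zero, so the tails tend to zero in $\ell_1$. The first $N$ coordinates stay bounded and therefore converge along a subsequence. This subsequence converges in $\ell_1$, and its limit is optimal because $\Phi_\gamma$ is closed. For any optimal solution the right side of (5.1) is zero, so its tail is zero. ∎

Thus (4.1) is a convex program in the $N_\gamma$ variables $\phi(0),\dots,\phi(N_\gamma-1)$. The theorem contains the bound of [7, Theorem 5.9], with the same constant, as we now check.

**Corollary 5.3.** *Let $\gamma>\mu_\infty$ and $\alpha_\gamma:=1+2m_1\sqrt\gamma/(\gamma-\mu_\infty)$. If $L^*$ is a positive integer with $\kappa\alpha_\gamma\rho^{L^*}<1$, then every optimal solution of (4.1) has length at most $L^*$. The least such $L^*$ is nonincreasing in $\gamma$.*

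*Proof.* We have
$$\beta_\gamma\le1+\frac{m_1(\sqrt\gamma+\sqrt{\mu_\infty})}{\gamma-\mu_\infty}\le\alpha_\gamma,$$
so $N_\gamma\le L^*$. Also, $\alpha_\gamma=1+2m_1/(\sqrt\gamma-\mu_\infty/\sqrt\gamma)$ is nonincreasing in $\gamma$. ∎

## 6. Uniqueness and continuity of the optimal solution

This section recovers the remaining results of [7], namely Theorems 6.4–6.6 there. Let
$$m_2:=\inf\{\|\phi\|_2^2:\ A\phi=b,\ \|\phi\|_1=\nu_\infty\}.$$
The set on the right is nonempty by [4], although the proofs do not depend on this. The next lemma replaces the argument in [7] that the multiplier of the $\mathcal H_2$ constraint is positive.

**Lemma 6.1.** *Let $\mu_\infty<\gamma\le m_2$. If $A\psi=b$ and $\|\psi\|_1\le\nu_\gamma$, then $\|\psi\|_2^2\ge\gamma$.*

*Proof.* Suppose that $\|\psi\|_2^2<\gamma$, and let $\chi\in\ell_1$ satisfy $A\chi=b$. For small $s>0$ the point $(1-s)\psi+s\chi$ lies in $\Phi_\gamma$. Hence $\nu_\gamma\le(1-s)\nu_\gamma+s\|\chi\|_1$, and so $\|\chi\|_1\ge\nu_\gamma\ge\|\psi\|_1$. As $\chi$ was arbitrary, $\|\psi\|_1=\nu_\infty$. This gives $m_2\le\|\psi\|_2^2<\gamma$, a contradiction. ∎

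**Theorem 6.2.** *Let $\mu_\infty<\gamma\le m_2$ and $\gamma'\ge\gamma$. If $\phi$ and $\phi'$ are optimal at the levels $\gamma$ and $\gamma'$, respectively, then*
$$\|\phi'-\phi\|_2^2\le\gamma'-\gamma,\qquad \|\phi'-\phi\|_1\le\sqrt{N_\gamma(\gamma'-\gamma)} .\tag{6.1}$$
*In particular, on $(\mu_\infty,m_2]$ the optimal solution is unique and depends continuously on the level in the $\ell_1$ norm.*

*Proof.* Since $\nu_{\gamma'}\le\nu_\gamma$, Lemma 6.1 applies to every point of the segment from $\phi$ to $\phi'$. Thus
$$\|\phi+s(\phi'-\phi)\|_2^2\ge\gamma\qquad(0\le s\le1),$$
with equality at $s=0$ because $\phi\in\Phi_\gamma$. The derivative at $s=0$ is therefore nonnegative, that is, $\langle\phi,\phi'-\phi\rangle\ge0$. As in the usual projection inequality,
$$\|\phi'-\phi\|_2^2=\|\phi'\|_2^2-\|\phi\|_2^2-2\langle\phi,\phi'-\phi\rangle\le\gamma'-\gamma .$$
Both sequences have length at most $N_\gamma$, so the Cauchy–Schwarz inequality gives the $\ell_1$ estimate. Taking $\gamma'=\gamma$ proves uniqueness. Continuity follows because $N_\gamma$ is nonincreasing and hence locally bounded. ∎

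**Corollary 6.3.** *The value $\nu_\gamma$ is continuous on $(\mu_\infty,\infty)$. If $\gamma>\mu_\infty$ and $\gamma\ge m_2$, then $\nu_\gamma=\nu_\infty$, so the solutions of (4.1) are exactly the solutions of the standard $\ell_1$ problem that lie in $\Phi_\gamma$.*

*Proof.* For $\gamma>m_2$, some solution of the standard $\ell_1$ problem lies in $\Phi_\gamma$, so $\nu_\gamma=\nu_\infty$. For $\mu_\infty<\gamma\le m_2$ and $\gamma'\ge\gamma$, (6.1) gives
$$0\le\nu_\gamma-\nu_{\gamma'}\le\sqrt{N_\gamma(\gamma'-\gamma)}.$$
Together these prove continuity. The case $\gamma=m_2>\mu_\infty$ follows by letting $\gamma'$ decrease to $m_2$. ∎

## 7. An example

We return to the sensitivity problem of [7, section 7], in which the plant is $\lambda-\tfrac12$ and the only interpolation condition is $\hat\phi(\tfrac12)=1$. Here $\eta(k)=\tfrac34\,2^{-k}$, so $\mu_\infty=\tfrac34$ and $m_1=\tfrac32$. The unit pulse is the only $\ell_1$-optimal solution, so $\nu_\infty=m_2=1$.

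With $L=0$ we have $\kappa=1$ and $\rho=\tfrac12$. The two length conditions become $2^{L^*}>\alpha_\gamma$ and $2^{N}>\beta_\gamma$, and they compare as follows.

| $\gamma$ | $\alpha_\gamma$ | Least $L^*$ | $\beta_\gamma$ | $N_\gamma$ | Length of the solution computed in [7] |
|---|---|---|---|---|---|
| 0.95 | 15.62 | 4 | 5.60 | 3 | 2 |
| 0.755 | 522.3 | 10 | 174.5 | 8 | 5 |

The new bound is smaller at both levels, though still conservative.

## 8. Conclusions

Under Assumption 1 and for $\gamma>\mu_\infty$, the existence, FIR structure, and a priori length bound of optimal $\ell_1/\mathcal H_2$ closed loops all follow from inequality (5.1). Its proof consists of one competitor and two applications of the triangle inequality. The same inequality shows that nearly optimal closed loops have small tails. For $\mu_\infty<\gamma\le m_2$, uniqueness and continuity follow from the single estimate (6.1). Multiblock problems, which can involve infinitely many interpolation conditions, are not covered by this argument.
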